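# On the Worst-Case Conditioning of the Sparse and Symmetric Least-Change Secant Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse and symmetric least-change secant update is computed from a linear system that depends on the step. Suppose that the sparsity structure contains the diagonal and some off-diagonal element, and let $\beta$ be the largest spectral radius of an induced bipartite subgraph of its graph. We show that, with Steihaug's diagonal preconditioner, the largest condition number over all steps is exactly $1+\beta$, and that no diagonal preconditioner has a smaller worst case. For a full band of any width this number is less than 3. In every entrywise $p$-norm, $\beta$ also determines the worst ratio of the least symmetric to the least unsymmetric sparse correction. The ratio is $(1+\beta)^{1-1/p}$ for $p\ge2$. We find the largest relative residual which guarantees that an approximate update does not move away from the sparse symmetric secant matrices. Computing $\beta$ is NP-hard, even with at most seven nonzero elements in each row.

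**1. Introduction.** A quasi-Newton method for minimizing a smooth function $f:\mathbf R^n\to\mathbf R$ maintains an approximation $B$ of the Hessian matrix. After a step $s\ne0$ from a point $x$, the next approximation is asked to satisfy the secant equation

$$B_+s=y,\qquad y\equiv\nabla f(x+s)-\nabla f(x).\tag{1.1}$$

Let $K$ be a symmetric set of index pairs outside which the Hessian vanishes. We assume throughout that $K$ contains every pair $(i,i)$ and at least one other pair. Let $Z$ be the operator that sets the elements of a matrix outside $K$ to zero, and let $B=B^T=Z(B)$. Denote by $V$ the set of symmetric matrices with structure $K$ that satisfy (1.1).

Marwil [9] and Toint [15] found the matrix $\bar B\in V$ nearest to $B$ in the Frobenius norm. It belongs to the family

$$B(u)\equiv B+Z(us^T+su^T),$$

and is obtained when $u$ solves

$$Gu=b,\qquad b\equiv y-Bs,\qquad G\equiv D+Z(ss^T),\tag{1.2}$$

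where $D$ is diagonal with $D_{ii}=\sum_{j:(i,j)\in K}s_j^2$.

Dennis and Schnabel [4] bound the eigenvalues of $G$ in terms of the components of $s$. Steihaug [13] proposed to solve (1.2) by conjugate gradients with $D$ as preconditioner, and obtained bounds that are free of $s$. If row $i$ of the structure has $m_i$ elements, he proved that the preconditioned condition number is at most

$$\min\{m,\bar m\},\qquad m=\max_i m_i,\qquad \bar m=\max_i\,(n-m_i+2).\tag{1.3}$$

This is attained for the full structure and for the cyclic tridiagonal structure of even order. We know of no later improvement.

By (1.3), a band structure might be badly conditioned when it is wide, although the tridiagonal and the full structures are both well conditioned. This leads us to ask which property of $K$ makes (1.2) badly conditioned. Let $\Gamma$ be the graph on $\{1,\dots,n\}$ in which $i\neq j$ are adjacent when $(i,j)\in K$. The answer is the number

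$$\beta\equiv\max\{\rho(\Phi):\Phi\text{ is an induced bipartite subgraph of }\Gamma\},\tag{1.4}$$

where $\rho(\Phi)$ is the spectral radius of the adjacency matrix of $\Phi$. Since $\Gamma$ has an edge, $\beta\ge1$.

In Section 2, we prove that the worst condition number is $1+\beta$ and that no other diagonal preconditioner improves it. We also evaluate it for some common structures. In Section 3, we determine the worst-case cost of requiring a sparse correction to be symmetric, in every entrywise $p$-norm. Section 4 gives the consequences for the inner and outer iterations. In the last section we show that $\beta$ is hard to compute in general.

**2. Basic Properties of the Coefficient Matrix.** Let $(\cdot,\cdot)$ be the standard inner product, $e^i$ the $i$th unit vector, and $R$ the range of $D$. If $D_{ii}=0$, then row and column $i$ of $G$ vanish. The matrix $G$ is positive definite on $R$ [9], [15], so (1.2) is consistent exactly when $b\in R$, which we assume. Direct expansion gives

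$$\|Z(ds^T)\|_F^2=(d,Dd),\qquad \|Z(ds^T+sd^T)\|_F^2=2(d,Gd).\tag{2.1}$$

For a diagonal matrix $C$ that is positive definite on $R$, let $\kappa(C,s)$ be the ratio of the largest to the smallest value of $(d,Gd)/(d,Cd)$ over nonzero $d\in R$. Thus $\kappa(D,s)$ is the ratio of the extreme positive eigenvalues of $D^+G$, where $D^+$ is the pseudoinverse. Put

$$\kappa(K)\equiv\sup_{s\ne0}\kappa(D,s).$$

Let $A$ be the adjacency matrix of $\Gamma$, and let $P=I+A$. The proof of the first lemma adapts the mass-shifting argument of Motzkin and Straus [10].

LEMMA 2.1. *If $g,h\in\mathbf R^n$ are nonnegative and have disjoint supports, then*

$$2(g,Ph)\le\beta\,[(g,Pg)+(h,Ph)].\tag{2.2}$$

*Proof.* Let $F(g,h)$ be the right side of (2.2) minus the left side. Suppose that the support of $g$ contains adjacent vertices $i$ and $j$. Then $(e^i-e^j,P(e^i-e^j))=0$, so

$$F(g+\tau(e^i-e^j),h)$$

is an affine function of $\tau$. At one of the endpoints $\tau=-g_i$, $\tau=g_j$ its value is at most $F(g,h)$. At that endpoint the first argument is still nonnegative and has strictly smaller support.

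Repeating this for $g$ and then for $h$, we may assume that neither support contains an edge. The union of the supports now induces a bipartite graph, and

$$F(g,h)=\beta\,(g+h,g+h)-(g+h,A(g+h))\ge0$$

by (1.4). Q.E.D.

We call a set $S$ of vertices *extremal* if it induces a connected bipartite graph with spectral radius $\beta$. Such a set exists. Let $X$ and $Y$ be its two classes, and let $v$ be a positive eigenvector of this graph, extended by zero outside $S$. Then

$$\sum_{j:\,A_{ij}=1}v_j=\beta v_i,\qquad i\in S.\tag{2.3}$$

Define $\hat s_i=v_i^{1/2}$, and let $J$ be the diagonal matrix with elements $-1$ on $Y$ and $1$ elsewhere.

THEOREM 2.2. *For all $s,d\in\mathbf R^n$,*

$$\frac2{1+\beta}\,(d,Dd)\le(d,Gd)\le2\,(d,Dd).\tag{2.4}$$

*For $s=\hat s$, both bounds are attained with nonzero $d\in R$. Hence $\kappa(K)=1+\beta$.*

*Proof.* The upper bound is Steihaug's, and follows from (2.1) and the triangle inequality. It is attained at $d=s$, since $Gs=2Ds$.

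For the lower bound put $z_i=d_is_i$, and write $z=g-h$, where $g$ and $h$ are the positive and negative parts of $z$. Then $(d,Gd)=(d,Dd)+(z,Pz)$. By the symmetry of $K$ and the inequality between the arithmetic and geometric means,

$$(d,Dd)=\frac12\sum_{(i,j)\in K}(d_i^2s_j^2+d_j^2s_i^2)\ge\sum_{(i,j)\in K}|z_iz_j|=(g+h,P(g+h)).$$

Since $\beta\ge1$, we get

$$\begin{aligned}(1+\beta)(d,Gd)-2(d,Dd)&=(\beta-1)(d,Dd)+(\beta+1)(z,Pz)\\&\ge(\beta-1)(g+h,P(g+h))+(\beta+1)(g-h,P(g-h))\\&=2\beta\,[(g,Pg)+(h,Ph)]-4(g,Ph),\end{aligned}$$

and this is nonnegative by Lemma 2.1.

Now let $s=\hat s$ and $d=J\hat s$. For $i\in S$, (2.3) gives

$$D_{ii}=(1+\beta)v_i,\qquad (Z(ss^T)d)_i=(1-\beta)v_id_i.$$

Outside $S$ both $Dd$ and $Z(ss^T)d$ vanish. Therefore

$$G\hat s=2D\hat s,\qquad GJ\hat s=\frac2{1+\beta}\,DJ\hat s,\tag{2.5}$$

which completes the proof. Q.E.D.

The passage from a biquadratic form in $(d,s)$ to a quadratic form on nonnegative vectors is familiar in the theory of positive maps. Gulati, Nechita and Park [7] make such a passage for a different family of forms attached to a graph, where the threshold is given by the clique number.

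We next show that the preconditioner cannot be improved. The change of signs in the proof goes back to Forsythe and Straus [5].

COROLLARY 2.3. *With the infimum taken over all diagonal $C$ that are positive definite on $R$,*

$$\sup_{s\ne0}\ \inf_C\ \kappa(C,s)=1+\beta.$$

*The supremum is the same if only steps with no zero components are allowed.*

*Proof.* The choice $C=D$ gives the upper bound. For every diagonal $C$ we have $(\hat s,C\hat s)=(J\hat s,CJ\hat s)$. Hence, for all $s$ near $\hat s$,

$$\inf_C\kappa(C,s)\ge\frac{(\hat s,G\hat s)}{(J\hat s,GJ\hat s)},$$

where $G$ is formed with $s$. The right side is continuous in $s$, and by (2.5) it equals $1+\beta$ at $s=\hat s$. Q.E.D.

Let $\alpha$ be the largest number of pairwise nonadjacent neighbors of a vertex of $\Gamma$.

COROLLARY 2.4. (i) *We have $1+\sqrt\alpha\le\kappa(K)\le1+\alpha$.*

(ii) *If $K$ is a union of sets $I_e\times I_e$ and each index lies in at most $\mu$ of the sets $I_e$, then $\kappa(K)\le\mu+1$.*

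(iii) *If $K=\{(i,j):|i-j|\le w\}$ with $1\le w<n$, then*

$$\kappa(K)=1+2\cos\frac{\pi}{\ell+1}<3,\qquad \ell=\Big\lceil\frac n{w+1}\Big\rceil+\Big\lceil\frac{n-1}{w+1}\Big\rceil.$$

*Proof.* The graph $\Gamma$ contains an induced star with $\alpha$ leaves, whose spectral radius is $\sqrt\alpha$. In an induced bipartite subgraph the neighbors of a vertex are pairwise nonadjacent, so all degrees, and hence the spectral radius, are at most $\alpha$. This proves (i). In (ii), nonadjacent neighbors of $i$ cannot lie in a common set $I_e$, so $\alpha\le\mu$.

For (iii), let $i_1<i_2<\cdots$ induce a connected bipartite graph. Connectedness gives $i_{k+1}-i_k\le w$, and the absence of triangles gives $i_{k+2}-i_k\ge w+1$. The graph is thus a path. Counting the terms with odd and even $k$ separately, and using $i_1\ge1$ and $i_2\ge2$, we see that it has at most $\ell$ vertices. The indices congruent to 1 or 2 modulo $w+1$ induce a path with exactly $\ell$ vertices, and its spectral radius is $2\cos(\pi/(\ell+1))$. Q.E.D.

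Part (i) contains both bounds in (1.3). Clearly $\alpha\le m-1$. A member of a set of $\alpha$ pairwise nonadjacent vertices has $n-m_i\ge\alpha-1$, so also $\alpha\le\bar m-1$. Moreover, a connected graph with degrees at most $m-1$ has spectral radius $m-1$ only if it is regular of that degree. Hence $\kappa(K)=m$ if and only if some component of $\Gamma$ is bipartite and regular of degree $m-1$, as in Steihaug's cyclic example.

Part (ii) applies to sums of functions of subsets of the variables, and the sizes of the subsets play no role. For the band in (iii), the bound (1.3) is $\min\{2w+1,n-w+1\}$, which can be of order $n$.

We give two more examples. Consider an arrowhead structure with $k$ full rows and columns, $1\le k<n$, and no other off-diagonal elements. A connected induced bipartite subgraph is a star with at most $n-k$ leaves, so

$$\kappa(K)=1+\sqrt{n-k},$$

while (1.3) gives $n-k+1$.

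Next consider the grid $\{1,\dots,N\}^\delta$, with two points adjacent when their distance in the maximum norm is at most $w$. The neighbors of a point are covered by $2^\delta$ cliques, one for each orthant, so $\alpha\le2^\delta$. The grid points $wa$, where the integers $a_1,\dots,a_\delta$ have equal parity, induce a bipartite graph whose average degree tends to $2^\delta$ as $N\to\infty$. The spectral radius is at least the average degree. Hence $\kappa(K)\le2^\delta+1$, with equality in the limit for every fixed $w$. On large grids the bound (1.3) is $(2w+1)^\delta$.

**3. Bounds on the Least Change.** Without symmetry, the least sparse correction in the Frobenius norm is that of Schubert [11], and its squared norm is $(b,D^+b)$. By (2.1), the squared norm of $\bar B-B$ is $2(b,G^+b)$. Theorem 2.2 therefore says that symmetry increases the least change by a factor of at most $\sqrt{1+\beta}$. In this section we show that $\beta$ gives the exact factor in other norms as well, where the least change need not come from a linear system.

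Let $\|E\|_{(p)}$ be the $p$-norm of the vector of all elements of $E$. For $s\neq0$ and $b\in R$ put

$$\begin{aligned}\nu_p(s,b)&=\min\{\|E\|_{(p)}:Es=b,\ E=Z(E)\},\\ \bar\nu_p(s,b)&=\min\{\|E\|_{(p)}:Es=b,\ E=Z(E)=E^T\}.\end{aligned}$$

Let $\gamma_p$ be the supremum of $\bar\nu_p/\nu_p$ over all $s\ne0$ and nonzero $b\in R$.

THEOREM 3.1. *Let $1<p\le\infty$ and $1/p+1/q=1$. Then*

$$\gamma_p^{\,q}=\sup_{t\ge0}\ \frac{1+\beta\cosh qt}{1+\beta\sinh^qt}.\tag{3.1}$$

*In particular, $\gamma_p=(1+\beta)^{1-1/p}$ for $2\le p\le\infty$. Further, $\gamma_1=1+\sqrt2$.*

*Proof.* We first pass to the dual problem, for any $1\le p\le\infty$. For fixed $s$, the unit balls of $\nu_p$ and $\bar\nu_p$ in $R$ are the images under $E\mapsto Es$ of the unit balls of the sparse matrices and of the sparse symmetric matrices. By Hölder's inequality their support functions are

$$N(d)=\|Z(ds^T)\|_{(q)},\qquad\bar N(d)=\tfrac12\|Z(ds^T+sd^T)\|_{(q)}.$$

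For the second function, note that equality in Hölder's inequality is attained at a symmetric $E$. Inclusion of compact convex sets is equivalent to inequality of their support functions. Hence $\gamma_p$ is the least constant such that $N(d)\le\gamma_p\bar N(d)$ for all $s$ and $d$.

Let $q<\infty$, and let $c$ be the right side of (3.1). Taking $t=0$ and $t\to\infty$, we see that $c$ is finite and

$$c\ge1+\beta\ge2,\qquad c\ge2^{q-1}.\tag{3.2}$$

For real $a$ and $a'$ define

$$\psi(a,a')=c\,\Big|\frac{a+a'}2\Big|^q-\frac{|a|^q+|a'|^q}2.$$

We claim that

$$\psi(a,a')\ge\begin{cases}(c-1)\,|aa'|^{q/2}&\text{when }aa'\ge0,\\[2pt]-\beta^{-1}(c-1)\,|aa'|^{q/2}&\text{when }aa'<0.\end{cases}\tag{3.3}$$

If $aa'=0$, this follows from $c\ge2^{q-1}$. Otherwise, by homogeneity and symmetry, we may take $a=e^t$ and $a'=\pm e^{-t}$ with $t\ge0$. With the minus sign, (3.3) reads

$$c\,(1+\beta\sinh^qt)\ge1+\beta\cosh qt,$$

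which holds by the definition of $c$.

With the plus sign, $\psi=c\cosh^qt-\cosh qt$, and this equals $c-1$ at $t=0$. Its derivative with respect to $t$ is

$$q\,[c\tau-\omega(\tau)]\cosh^qt,\qquad\tau=\tanh t,\qquad\omega(\tau)=\tfrac12[(1+\tau)^q-(1-\tau)^q].$$

We have $\omega(0)=0$. If $1\le q\le2$, then $\omega$ is concave on $[0,1]$, so $\omega(\tau)\le q\tau\le2\tau$. If $q\ge2$, then $\omega$ is convex on $[0,1]$, so $\omega(\tau)\le2^{q-1}\tau$. By (3.2) the derivative is nonnegative in both cases, and (3.3) is proved.

Put $z_i=d_is_i$. Let $g_i=|z_i|^{q/2}$ when $z_i>0$ and $h_i=|z_i|^{q/2}$ when $z_i<0$, with the other components of $g$ and $h$ zero. Since $(d_is_j)(d_js_i)=z_iz_j$, we get

$$\begin{aligned}c\bar N(d)^q-N(d)^q&=\sum_{(i,j)\in K}\psi(d_is_j,d_js_i)\\&\ge(c-1)\Big[(g,Pg)+(h,Ph)-\frac2\beta(g,Ph)\Big]\ge0,\end{aligned}$$

using (3.3) and Lemma 2.1. Thus $\gamma_p^q\le c$.

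For the reverse inequality take an extremal set and $t\ge0$, and put

$$\begin{aligned}s_i&=v_i^{1/q}e^{-t/2},& d_i&=v_i^{1/q}e^{t/2},&& i\in X,\\ s_j&=v_j^{1/q}e^{t/2},& d_j&=-v_j^{1/q}e^{-t/2},&& j\in Y,\end{aligned}$$

with zero components outside $S$. Then $|d_is_i|^q=v_i^2$ for all $i$. On an edge from $i\in X$ to $j\in Y$,

$$d_is_j=(v_iv_j)^{1/q}e^t,\qquad d_js_i=-(v_iv_j)^{1/q}e^{-t}.$$

By (2.3), the sum of $2v_iv_j$ over these edges is $\beta(v,v)$. Hence

$$N(d)^q=(1+\beta\cosh qt)(v,v),\qquad\bar N(d)^q=(1+\beta\sinh^qt)(v,v),$$

and (3.1) follows.

If $p\ge2$, then $1\le q\le2$. The power mean inequality and the subadditivity of $\xi\mapsto\xi^{q/2}$ give

$$\cosh qt\le(\cosh2t)^{q/2}=(1+2\sinh^2t)^{q/2}\le1+2\sinh^qt.$$

Since $2\le1+\beta$, it follows that $1+\beta\cosh qt\le(1+\beta)(1+\beta\sinh^qt)$. So $c=1+\beta$.

Finally let $p=1$, and suppose that $\bar N(d)\le1$. The diagonal elements give $|z_i|\le1$. For $(i,j)\in K$, the numbers $a=d_is_j$ and $a'=d_js_i$ therefore satisfy $|a+a'|\le2$ and $|aa'|\le1$. Hence $a^2\le2|a|+1$, that is, $|a|\le1+\sqrt2$. Equality holds if $s$ and $d$ are supported on one edge $\{i,j\}$, with $s_i=-d_j=e^{-t/2}$, $s_j=d_i=e^{t/2}$ and $\sinh t=1$. Q.E.D.

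If $s$ is an approximate solution of a sparse symmetric linear system and $b$ is its residual, then $\nu_p$ and $\bar\nu_p$ are the backward errors that preserve the sparsity, without and with symmetry. For full matrices and the Frobenius norm, Bunch, Demmel and Van Loan [3] showed that these differ by a factor of at most $\sqrt2$. This is the case $\beta=1$, $p=2$ of the theorem. For a full band of any width, Theorem 3.1 gives a factor less than $\sqrt3$ in the Frobenius norm and less than 3 in the maximum norm. Higham and Higham [8] and Smoktunowicz [12] study symmetric backward errors measured relative to the elements of the matrix, which is a different problem.

**4. Convergence Results.** Put

$$\varphi(u)\equiv\tfrac12(u,Gu)-(b,u).$$

The $j$th preconditioned conjugate gradient iterate $u^j$, started from zero, minimizes $\varphi$ over the span of the vectors $(D^+G)^iD^+b$, $0\le i<j$. We first show that, when $\beta>1$, no part of the interval in (2.4) can be excluded.

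LEMMA 4.1. *Let $\beta>1$, let $S$ be extremal, and let $2/(1+\beta)\le\lambda\le2$. Then there are $s$ and $d$, both supported in $S$, such that $Gd=\lambda Dd\ne0$.*

*Proof.* For $0<\sigma\le1$ let $s=\hat s$ on $X$ and $s=\sigma\hat s$ on $Y$. By (2.3), the span of the restrictions of $s$ to $X$ and to $Y$ is invariant under $D^+G$. In this basis $D^+G$ is

$$I+\begin{pmatrix}\dfrac1{1+\beta\sigma^2}&\dfrac{\beta\sigma^2}{1+\beta\sigma^2}\\[8pt]\dfrac\beta{\sigma^2+\beta}&\dfrac{\sigma^2}{\sigma^2+\beta}\end{pmatrix}.$$

The eigenvalues are 2 and $1/(1+\beta\sigma^2)+\sigma^2/(\sigma^2+\beta)$. By continuity the second takes every value in $[2/(1+\beta),1)$.

Since $\beta>1$, the set $S$ contains an induced path with consecutive vertices $i,j,k$. The choice $s=e^i$, $d=e^j$ gives $\lambda=1$. The choice $s=e^i+\sigma e^j+e^k$, $d=e^i-e^k$ gives $\lambda=1+1/(1+\sigma^2)$, which covers $(1,2]$ as $\sigma$ ranges over $[0,\infty)$. Q.E.D.

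Let $T_j$ be the Chebyshev polynomial of degree $j$. The proof of equality in the next theorem follows Greenbaum [6].

THEOREM 4.2. *For all $s\ne0$, $b\in R$ and $j\ge1$,*

$$\|B(u^j)-\bar B\|_F\le\frac{\|B-\bar B\|_F}{T_j(1+2/\beta)}.\tag{4.1}$$

*Equality holds for some $s$ and $b\ne0$ if $j=1$. It also does if $\beta>1$ and $\Gamma$ has $j$ disjoint extremal sets with no edges between them.*

*Proof.* Let $\bar u=G^+b$. By (2.1),

$$\|B(u)-\bar B\|_F^2=2(u-\bar u,G(u-\bar u)).$$

So (4.1) is the usual Chebyshev bound [1] on the interval given by (2.4).

Consider the points

$$\lambda_i=\frac{2+\beta+\beta\cos(i\pi/j)}{1+\beta},\qquad i=0,\dots,j.$$

Under either hypothesis there is an $s$ for which all of them are eigenvalues of $D^+G$. For $j=1$ this is (2.5). In the other case, use Lemma 4.1 to obtain $\lambda_i$ on the $i$th extremal set, $i=1,\dots,j$, and add the $j$ steps. The eigenvalue equations are unchanged, since no edges join the sets. The eigenvalue $\lambda_0=2$ is always present.

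Let $d^0,\dots,d^j$ be corresponding eigenvectors, orthonormal with respect to $G$. Let $L_0,\dots,L_j$ be the Lagrange polynomials for the nodes $\lambda_i$. The polynomial $T_j((2+\beta-(1+\beta)\lambda)/\beta)$ has the value $(-1)^{j-i}$ at $\lambda_i$, and this is also the sign of $L_i(0)$. Therefore

$$L\equiv\sum_i|L_i(0)|=T_j(1+2/\beta).$$

Take $\bar u=\sum c_id^i$ with $c_i^2=|L_i(0)|/L$, and let $b=G\bar u$. Then $(\bar u,G\bar u)=1$, and $\bar u-u^j=Q(D^+G)\bar u$ for a polynomial $Q$ of degree at most $j$ with $Q(0)=1$. By the Cauchy–Schwarz inequality,

$$1\le\sum_i|L_i(0)|\,|Q(\lambda_i)|\le L\Big(\sum_ic_i^2Q(\lambda_i)^2\Big)^{1/2}.$$

This is the reverse of (4.1). Q.E.D.

For a full band we have $\beta<2$. One, two, three and four iterations thus reduce the error by factors of at least 2, 7, 26 and 97, for every order, bandwidth and step. For $j\ge2$ and structures not covered by the last sentence of the theorem, we claim only the inequality.

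We now allow (1.2) to be solved by an arbitrary method, stopped when the secant residual $r=y-B(u)s=b-Gu$ satisfies

$$(r,D^+r)\le\eta^2\,(b,D^+b).\tag{4.2}$$

THEOREM 4.3. *If* (4.2) *holds, then for all $M\in V$,*

$$\|B(u)-M\|_F^2\le\|B-M\|_F^2-\big[1-(1+\beta)\eta^2\big]\,(b,D^+b).\tag{4.3}$$

*For every $K$ and $\eta\ge0$ there are $s$, $b\ne0$ and $u$ that satisfy* (4.2) *and give equality in* (4.3).

*Proof.* From [13, Lemma 2.1] we have

$$\|B(u)-M\|_F^2=\|B-M\|_F^2+4\varphi(u),\qquad M\in V.$$

Both $b$ and $r$ lie in $R$. Inverting (2.4) on $R$, we obtain

$$4\varphi(u)=2(r,G^+r)-2(b,G^+b)\le(1+\beta)(r,D^+r)-(b,D^+b),\tag{4.4}$$

and (4.3) follows. Now take $s=\hat s$, $b=D\hat s$, $r=\eta DJ\hat s$ and $u=G^+(b-r)$. Then (4.2) holds with equality, and by (2.5) so does (4.4). Q.E.D.

Thus $(1+\beta)^{-1/2}$ is the largest tolerance that always prevents the update from moving away from $V$. With any larger tolerance, $B(u)$ can be farther than $B$ from every member of $V$.

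For the outer iteration, let $x_{k+1}=x_k+s_k$ and $B_{k+1}=B_k(u_k)$, where

$$\|B_ks_k+\nabla f(x_k)\|\le\theta_k\|\nabla f(x_k)\|.$$

COROLLARY 4.4. *Let $f$ be twice continuously differentiable near a stationary point $x_*$, with a Hessian that has structure $K$ and is nonsingular and Hölder continuous at $x_*$. Let $\theta_k\le\theta<1$ and $\theta_k\to0$. Suppose that every $u_k$ satisfies* (4.2) *with a fixed $\eta<(1+\beta)^{-1/2}$. If $x_0$ and the sparse symmetric matrix $B_0$ are sufficiently close to $x_*$ and $\nabla^2f(x_*)$, then $x_k$ converges superlinearly to $x_*$.*

*Proof.* Under these hypotheses on $f$ and $\theta_k$, Steihaug [13, Theorem 3.3] proves the conclusion whenever $\varphi(u)\le-c\,(b,b)/(s,s)$ at every iteration, with a fixed $c>0$. Since $D_{ii}\le(s,s)$ and $b\in R$, we have $(b,D^+b)\ge(b,b)/(s,s)$. By (4.2) and (4.4) we may take $c=[1-(1+\beta)\eta^2]/4$. Q.E.D.

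For a full band, $\eta=1/\sqrt3$ is therefore sufficient. The sharpness in Theorem 4.3 concerns a single update, and we do not assert that the outer iteration fails for larger $\eta$.

**5. Complexity Results.** The bounds (1.3) can be read from the structure at once. We show that this is not to be expected of the exact value, and we use two known results. It is NP-complete to decide whether a graph with degrees at most 4 has a nonempty 3-regular subgraph; see Stewart [14]. For every $\varepsilon>0$, it is NP-hard to approximate the size of a largest independent set in a graph on $N$ vertices within a factor $N^{1-\varepsilon}$; see Zuckerman [16].

THEOREM 5.1. (i) *It is NP-hard to decide whether $\kappa(K)\ge1+\sqrt6$, even for structures with $m\le7$.*

(ii) *For every $\varepsilon>0$, it is NP-hard to approximate $\kappa(K)$ for general structures within a factor $n^{1-\varepsilon}$.*

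*Proof.* For (i), let $\Lambda$ be a simple graph with degrees at most 4 and with some vertex of degree at least 3. We construct $\Gamma$ with two kinds of vertices: the edges $e$ of $\Lambda$, and the pairs $(k,T)$, where $k$ is a vertex of $\Lambda$ and $T$ is a set of three edges at $k$. Join $(k,T)$ to the three members of $T$ and to all other pairs at $k$. The degrees in $\Gamma$ are at most 6, so $m\le7$.

Let $\Phi$ be a connected induced bipartite subgraph of $\Gamma$ with at least one edge, and let $\delta_i$ denote its degrees. Since $\Phi$ has no triangle, a vertex $e$ has at most one neighbor in $\Phi$ for each of its two ends, so $\delta_e\le2$. For the same reason $\Phi$ contains at most two pairs at any $k$. If it contains one, that pair has degree at most 3. If it contains two, then their triples have two members in common and neither member is in $\Phi$, so both pairs have degree at most 2.

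Hence $\delta_i\delta_j\le6$ on every edge of $\Phi$, with equality only when a vertex $e$ of degree 2 is joined to a pair of degree 3. As in Berman and Zhang [2], we sum over the neighbors $j$ of $i$ in $\Phi$ and get

$$\sum_j\delta_j^{1/2}\le\sqrt6\,\delta_i^{1/2}.$$

Multiplying by a positive eigenvector of $\Phi$ and summing over $i$ shows that $\rho(\Phi)\le\sqrt6$, with equality if and only if $\delta_i\delta_j=6$ on every edge.

In the case of equality, each $e$ in $\Phi$ belongs to the unique triple selected at each of its ends, and all members of a selected triple are in $\Phi$. These edges form a 3-regular subgraph of $\Lambda$. Conversely, the edges of a 3-regular subgraph, together with their triples, induce a bipartite graph with spectral radius $\sqrt6$. So $\beta\ge\sqrt6$ if and only if $\Lambda$ has a nonempty 3-regular subgraph, and (i) follows from Theorem 2.2.

For (ii), let $\Lambda$ have $N$ vertices and a largest independent set of size $a$. Form $\Gamma$ from two copies of $\Lambda$ by joining each vertex of one copy to each vertex of the other. An independent set of $\Gamma$ lies in one copy, so $\beta\le\alpha\le a$. Two largest independent sets, one in each copy, induce a complete bipartite graph with spectral radius $a$. Hence $\kappa(K)=1+a$ with $n=2N$. An approximation of $\kappa(K)$ within $n^{1-\varepsilon}$ would then approximate $a$ within $N^{1-\varepsilon/2}$ for large $N$. Q.E.D.

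---

1. O. AXELSSON, "Solution of linear systems of equations: iterative methods," *Sparse Matrix Techniques* (V. A. Barker, ed.), Lecture Notes in Math., vol. 572, Springer-Verlag, 1977, pp. 1–51.

2. A. BERMAN & X.-D. ZHANG, "On the spectral radius of graphs with cut vertices," *J. Combin. Theory Ser. B*, v. 83, 2001, pp. 233–240.

3. J. R. BUNCH, J. W. DEMMEL & C. F. VAN LOAN, "The strong stability of algorithms for solving symmetric linear systems," *SIAM J. Matrix Anal. Appl.*, v. 10, 1989, pp. 494–499.

4. J. E. DENNIS, JR. & R. B. SCHNABEL, "Least change secant updates for quasi-Newton methods," *SIAM Rev.*, v. 21, 1979, pp. 443–459.

5. G. E. FORSYTHE & E. G. STRAUS, "On best conditioned matrices," *Proc. Amer. Math. Soc.*, v. 6, 1955, pp. 340–345.

6. A. GREENBAUM, "Comparison of splittings used with the conjugate gradient algorithm," *Numer. Math.*, v. 33, 1979, pp. 181–193.

7. A. GULATI, I. NECHITA & S.-J. PARK, *Positive Maps and Extendibility Hierarchies From Copositive Matrices*, arXiv:2509.15201, 2025.

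8. D. J. HIGHAM & N. J. HIGHAM, "Backward error and condition of structured linear systems," *SIAM J. Matrix Anal. Appl.*, v. 13, 1992, pp. 162–175.

9. E. S. MARWIL, *Exploiting Sparsity in Newton-Like Methods*, Ph.D. Thesis, Cornell University, 1978.

10. T. S. MOTZKIN & E. G. STRAUS, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, v. 17, 1965, pp. 533–540.

11. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.

12. A. SMOKTUNOWICZ, "A note on the strong componentwise stability of algorithms for solving symmetric linear systems," *Demonstratio Math.*, v. 28, 1995, pp. 443–448.

13. T. STEIHAUG, "On the sparse and symmetric least-change secant update," *Math. Comp.*, v. 42, 1984, pp. 521–533.

14. I. A. STEWART, "On locating cubic subgraphs in bounded-degree connected bipartite graphs," *Discrete Math.*, v. 163, 1997, pp. 319–324.

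15. P. L. TOINT, "On sparse and symmetric matrix updating subject to a linear equation," *Math. Comp.*, v. 31, 1977, pp. 954–961.

16. D. ZUCKERMAN, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory Comput.*, v. 3, 2007, pp. 103–128.
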